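# Doppler Robust Unimodular Radar Code Design: An Ω(N⁻²) Approximation Bound and NP-Hardness at N^(−2+ε)

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how well one can maximize, in polynomial time, the worst case Signal to Noise Ratio (SNR) of a radar code of length $N$ over all Doppler shifts. The disturbance covariance is arbitrary, and the code obeys an energy constraint and a bound $\gamma$ on its Peak to Average power Ratio (PAR). First, we prove that for every $\varepsilon\in(0,1)$ it is NP-hard to guarantee the fraction $N^{-2+\varepsilon}$ of the optimum. This holds for unimodular codes and whenever $\gamma\le 1+N^{-1-\varepsilon}$, with continuous phases or with any fixed number $M\ge2$ of equispaced phases. Then, for continuous phases and every $\gamma\in[1,N]$, we give a randomized algorithm attaining the fraction $\Omega(N^{-2})$. For unimodular codes, it merely keeps the best of $O(N^4)$ codes with independent uniform phases. Hence, for unimodular codes with continuous phases, no efficient method has a better worst case exponent than random sampling, unless NP = RP.

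**Index Terms**

Radar Waveform Design, Doppler Robustness, Approximation Bound, Hardness of Approximation, Randomized Algorithm, Random Trigonometric Polynomials.

## I. Introduction

A radar that knows the disturbance covariance can adapt its code to it. If the target Doppler frequency is also known, this amounts to maximizing a positive definite quadratic form. Semidefinite Programming (SDP) relaxation and randomization then secure the fraction $\pi/4$ of the optimum, both for unimodular codes [2], [3] and, as shown by De Maio, Huang, Piezzo, Zhang, and Farina [1], under a PAR constraint. For unimodular codes, improving this constant is NP-hard [4].

If the Doppler frequency is unknown, a natural objective is the worst case SNR [5]. Algorithms 2 and 4 of [1] address this objective under a PAR constraint. They come without an approximation bound, and the NP-hardness proofs in [1] concern the case of known Doppler. Later max-min designs of the code and the receive filter, such as [6], [7], use iterative methods that aim at stationary points. The bounds of [8] apply to finitely many homogeneous quadratic constraints and do not include a PAR constraint. We therefore ask: *which fraction of the optimal worst case SNR can be guaranteed in polynomial time?*

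Results on polynomials suggest the relevant scale. For a polynomial with $N$ independent Gaussian or $\pm1$ coefficients, the minimum modulus on the unit circle is typically of order $1/N$ times the root mean square value [9], [10], [11]. Carefully chosen unimodular [12] or $\pm1$ [13], [14] coefficients avoid this loss. These results correspond to a single (limiting) inverse covariance, the all-one matrix. For that matrix, design improves on chance by a factor of order $N^2$ in SNR.

We show that, for general covariances, no efficient unimodular design can be sure to recover any fixed power of this factor, unless NP = RP. Conversely, random sampling never loses more than a factor $O(N^2)$. The second statement does not follow from [9]–[11]. Here the coefficients are vectors of arbitrary lengths, and the optimum can be arbitrarily smaller than the average SNR, so the random code must be compared with the unknown optimal code itself. To our knowledge, neither statement was previously available.

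Section II formulates the problems. Section III proves the hardness result, and Section IV presents the algorithm and its bound. Section V compares it with the algorithms of [1], and Section VI lists the cases that remain open.

### A. Notation

Vectors and matrices are in boldface, $\odot$ is the Hadamard product, $\|\cdot\|$ is the Euclidean norm, and $j=\sqrt{-1}$. We write $e(x)=\exp(j2\pi x)$, and $\mu_M$ is the set of $M$-th roots of unity. Code entries and the coordinate vectors $\boldsymbol e_k$ are indexed from $0$. The symbols $\zeta_1,\zeta_2,\dots$ denote independent random variables, uniform on the unit circle. The letters $C$ (large) and $\kappa$ (small) denote positive absolute constants, which may change from line to line.

## II. System Model and Formulation of the Problems

We use the model of [1]. The echo of a code $\boldsymbol c\in\mathbb C^N$, $N\ge2$, is proportional to $\boldsymbol c\odot\boldsymbol p(\nu)$, where $\boldsymbol p(\nu)=[1,e(\nu),\dots,e((N-1)\nu)]^T$ and $\nu$ is the normalized Doppler frequency. The disturbance has covariance $\boldsymbol M\succ\boldsymbol 0$, and we put $\boldsymbol Q=\boldsymbol M^{-1}$. Up to a factor independent of the code, the worst case SNR is

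$$S(\boldsymbol c)=\min_{\nu\in[0,1]}(\boldsymbol c\odot\boldsymbol p(\nu))^H\boldsymbol Q\,(\boldsymbol c\odot\boldsymbol p(\nu)).\tag{1}$$

For $1\le\gamma\le N$, the robust Waveform Design Problem (WDP) is

$$v_\infty=\max\{S(\boldsymbol c):\ \|\boldsymbol c\|^2=N,\ |c_k|^2\le\gamma\ \ \forall k\}.\tag{2}$$

Its phase quantized version is

$$v_M=\max\{S(\boldsymbol c):\ \|\boldsymbol c\|^2=N,\ |c_k|^2\le\gamma,\ c_k\in|c_k|\mu_M\ \ \forall k\}.\tag{3}$$

These are problems (5) and (7) of [1], and $\gamma=1$ gives unimodular codes. In complexity statements, the input consists of $\gamma$ and $\boldsymbol M$, with rational real and imaginary parts.

An $R$-approximation algorithm returns, on every instance, a feasible code whose value is at least $R$ times the optimum. For a randomized algorithm, this is required in expectation.

We will use the fact that $S$ is invariant under

$$c_k\mapsto c_k\,e(\phi+k\nu_0),\qquad \phi,\nu_0\in\mathbb R.\tag{4}$$

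In particular, the phases of any two entries can be prescribed without changing $S$.

## III. Hardness of the Robust WDP

**Theorem 3.1:** Fix $\varepsilon\in(0,1)$ and an integer $M\ge2$. Given a real $N\times N$ covariance $\boldsymbol M$ and a number $\theta>0$, it is NP-hard to distinguish between the following cases:

- **(Y)** $v_M\ge\theta$ for every $\gamma\in[1,N]$;
- **(N)** $v_\infty<N^{-2+\varepsilon}\theta$ for every $\gamma\in[1,1+N^{-1-\varepsilon}]$.

This remains true when $\boldsymbol M^{-1}$ is a rank-one matrix plus a multiple of $\boldsymbol I$. Consequently, for any choice of $\gamma$ in the latter range, neither (2) nor (3) has a polynomial time $N^{-2+\varepsilon}$-approximation algorithm unless P = NP, or a randomized one unless NP = RP.

The reduction has three steps, described below.

### A. Balancing phasors on a graph

Consider a simple bipartite graph with at most $2n$ vertices on each side and real edge weights $h_\alpha$, where $1\le|h_\alpha|\le2n$. For unimodular numbers $z_\alpha$ on the edges, define at each vertex $u$

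$$\Phi_u(\boldsymbol z)=\sum_{\alpha\ni u}h_\alpha z_\alpha,\qquad\text{and put}\qquad\delta=\frac1{20000\,n^6}.$$

**Proposition 3.2:** For every fixed $M\ge2$, it is NP-hard to distinguish between the following cases:

- **(Y)** some $\boldsymbol z$ with entries in $\mu_M$ has $\Phi_u(\boldsymbol z)=0$ for all $u$;
- **(N)** every unimodular $\boldsymbol z$ has $\max_u|\Phi_u(\boldsymbol z)|>100\delta$.

The weights can be taken to be integer combinations of $1$ and $2\cos(\pi/M)$.

*Proof:* See Appendix A. ■

### B. From graphs to trigonometric polynomials

Let $p=4n+1$, $q=4n+3$, $m=pq$, and $L=2m$. Label the vertices on each side by distinct elements of $\{1,\dots,2n\}$. By the Chinese remainder theorem, each edge $\alpha$ has a unique odd frequency $k_\alpha\in[1,L-1]$ that is congruent to its left label modulo $p$ and to its right label modulo $q$. Distinct edges have distinct frequencies.

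Put $D=\sum_\alpha|h_\alpha|$, $\Lambda=2m(D+2)^2/\delta$, and

$$T=\{x\in\mathbb Z_m\setminus\{0\}:\ p\mid x\ \text{ or }\ q\mid x\}.$$

Define an even function $g$ on $\mathbb Z_m$ by

$$g(0)=\Lambda,\qquad g=\delta\ \text{ on }T,\qquad g=D+\delta\ \text{ elsewhere}.$$

Its Fourier coefficients $\hat g(s)=m^{-1}\sum_xg(x)e(-sx/m)$ are real. Set

$$b_0=\hat g(0),\qquad b_{2s}=2\hat g(s)\ \ \Big(1\le s\le\frac{m-1}2\Big),\qquad b_{k_\alpha}=h_\alpha,$$

and let the other $b_k$ vanish. Finally, let $B_{\boldsymbol c}(\nu)=\sum_{k=0}^{L-1}b_kc_ke(k\nu)$.

The large value $g(0)$ acts like the reference point in holography, or the heavy atom in crystallography. It forces every nonnegative function with the same Fourier moduli as $g$ to be small on a translate of $T$. On that translate, the odd frequencies read off the sums $\Phi_u$.

**Proposition 3.3:** In case (Y), some $\boldsymbol c\in\mu_M^L$ with $c_0=1$ satisfies $\Re B_{\boldsymbol c}(x/L)\ge\delta$ for all integers $x$. In case (N), every unimodular $\boldsymbol c$ with $c_0=1$ satisfies $\Re B_{\boldsymbol c}(x/L)<-\delta$ for some integer $x$.

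*Proof:* See Appendix B. ■

### C. The covariance matrix

Let $D_1=\sum_k|b_k|\ge1$, and choose an integer $W$ between $40D_1^3/\delta^2$ and twice this number. Put

$$N=(156LW/\delta)^{2\lceil1/\varepsilon\rceil}.\tag{5}$$

For fixed $\varepsilon$, this integer is polynomial in $n$. Define $\boldsymbol a\in\mathbb R^N$ by

$$\sum_ka_kz^k=2W-Wz^L+\sum_{k<L}b_kz^k+Wz^{N-1}.$$

Round the entries $a_0,\dots,a_{L-1}$ to rationals, with total absolute error at most $\delta/10$, and call the result $\tilde{\boldsymbol a}$. The instance is

$$\boldsymbol M^{-1}=\tilde{\boldsymbol a}\tilde{\boldsymbol a}^T+N^{-3}\boldsymbol I,\qquad\theta=\delta^2/9.\tag{6}$$

As $\nu$ varies, the first $L+1$ pulses trace a slow curve, while the last pulse rotates rapidly on a circle of radius about $W$. In case (Y), the curve can be kept outside that circle. In case (N), it must cross the circle, and near the crossing the last pulse cancels the others almost exactly.

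*Proof of Theorem 3.1:* See Appendix C. ■

## IV. Approximation of the Robust WDP

### A. Approximation algorithm via randomization

Order the pulses as $k_1,\dots,k_N$, so that $Q_{k_ik_i}$ is nonincreasing in $i$, and put

$$w_i^0=\min\{\gamma,\max\{0,N-(i-1)\gamma\}\},\qquad U=\sum_iw_i^0Q_{k_ik_i}.\tag{7}$$

The relaxation used in [1] replaces $\boldsymbol c\boldsymbol c^H$ in (2) by a matrix $\boldsymbol C\succeq\boldsymbol0$ with $C_{kk}\le\gamma$ and $\operatorname{tr}\boldsymbol C=N$. It has a closed form solution.

**Proposition 4.1:** The relaxation has optimal value $U$, attained by the diagonal matrix with $C_{k_ik_i}=w^0_i$. In particular, $v_\infty\le U$.

*Proof:* The average over $\nu$ of the relaxed SNR is $\sum_kQ_{kk}C_{kk}\le U$. For diagonal $\boldsymbol C$, the relaxed SNR does not depend on $\nu$. ■

The following algorithm uses independent phases, together with a random attenuation of one pulse.

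---

**Algorithm 1** Randomization procedure for problem (2)

`Input:` $\boldsymbol M$, $\gamma$, and a number $K$ of randomizations;

`Output:` a feasible code for (2);

1. set $w_i=(w_i^0+1)/2$ and $\Delta=\min\{1,N(\gamma-1)\}/12$;
2. draw $\zeta_1,\dots,\zeta_N$ and, independently, $\chi$ uniform on $[1-\Delta,1]$;
3. set $d_{k_1}=\chi\sqrt{w_1}\,\zeta_1$ and $d_{k_i}=\sqrt{w_i}\,\zeta_i$ for $i\ge2$;
4. set $\boldsymbol c=\sqrt N\,\boldsymbol d/\|\boldsymbol d\|$;
5. perform steps 2–4 independently $K$ times, and output the code with the largest $S(\boldsymbol c)$.

---

We check feasibility. We have $|d_k|^2\le(\gamma+1)/2$ and $N-\Delta(\gamma+1)\le\|\boldsymbol d\|^2\le N$. Thus it suffices that

$$2\Delta\gamma(\gamma+1)\le N(\gamma-1).$$

For $\gamma\le2$, this follows from $12\Delta\le N(\gamma-1)$. For $2\le\gamma\le N$, it follows from $\Delta\le1/12$ and $\gamma+1\le3(\gamma-1)$.

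Evaluating $S$ means minimizing a univariate trigonometric polynomial, which takes polynomial time. Since $S(\boldsymbol c)\ge N\lambda_{\min}(\boldsymbol Q)$, polynomially many bits for $\chi$, the phases, and the comparisons suffice to lose at most a constant factor.

### B. Approximation bound

**Theorem 4.2:** There are absolute constants $C,\kappa>0$ such that the following holds for all $N\ge2$, $\boldsymbol M\succ\boldsymbol0$, and $\gamma\in[1,N]$.

1. If $K\ge CN^4$, the output of Algorithm 1 satisfies $S(\boldsymbol c)\ge\kappa N^{-2}v_\infty$ with probability at least $1/2$.
2. If $\gamma\ge1+1/N$, then $K=1$ already gives $S(\boldsymbol c)\ge\kappa N^{-2}U$ with probability at least $1/2$.

The proof counts close approaches to the origin, in the manner of the Kac–Rice formula. It needs small ball estimates that are uniform in the lengths and directions of the coefficients. In the next two lemmas, all vectors lie in a complex Euclidean space of arbitrary dimension. A bound with a zero denominator is void.

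**Lemma 4.3:** For all $\boldsymbol x,\boldsymbol y_1,\boldsymbol y_2,\dots$ and $r>0$, with $\chi$ as in Algorithm 1,

$$\Pr\Big\{\Big\|\boldsymbol x+\sum_{i\le5}\zeta_i\boldsymbol y_i\Big\|\le r\Big\}\le\frac{Cr^2}{\|\boldsymbol y_1\|\min_{2\le i\le5}\|\boldsymbol y_i\|},\tag{8}$$

$$\Pr\Big\{\Big\|\boldsymbol x+\sum_{i\le3}\zeta_i\boldsymbol y_i\Big\|\le r\Big\}\le\frac{Cr^{3/2}}{\|\boldsymbol y_1\|\min\{\|\boldsymbol y_2\|,\|\boldsymbol y_3\|\}^{1/2}},\tag{9}$$

$$\Pr\{\|\boldsymbol x+\chi\zeta_1\boldsymbol y_1\|\le r\}\le\frac{r^2}{\Delta\|\boldsymbol y_1\|^2}.\tag{10}$$

Moreover, for any finite number of terms,

$$\Pr\Big\{\Big\|\sum_i\zeta_i\boldsymbol y_i\Big\|\le r\Big\}\le Cr^{1/2}\Big(\sum_i\|\boldsymbol y_i\|^2\Big)^{-1/4}.\tag{11}$$

*Proof:* See Appendix D. ■

**Lemma 4.4:** Let $\boldsymbol y_1,\boldsymbol y_2,\dots$ be finitely many vectors with nonincreasing norms, and put

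$$\sigma^2=\sum_i\|\boldsymbol y_i\|^2,\qquad\tau^2=\sum_{i\ge5}\|\boldsymbol y_i\|^2.$$

Let $\boldsymbol Y=\sum_i\zeta_i\boldsymbol y_i$ and $\boldsymbol V=\sum_i\omega_i\zeta_i\boldsymbol y_i$, where the $\omega_i$ are fixed and $|\omega_i|\le1$. Then, for all $\boldsymbol x$ and $0<r\le\sigma$,

$$E\big[(\sigma+\|\boldsymbol V\|)\,\mathbf 1\{\|\boldsymbol x+\boldsymbol Y\|\le r\}\big]\le\frac{Cr^2}{\tau}\Big(1+\frac{\|\boldsymbol x\|}\sigma\Big)^{-2}.$$

*Proof:* See Appendix E. ■

These estimates settle Theorem 4.2 unless at most four pulses dominate. In that case, two of their phases are immaterial by (4), and the other two are nearly optimal in one draw out of $O(N^4)$. The optimal code then certifies that the dominant pulses nearly cancel in only a few Doppler cells, because its remaining pulses have little energy with which to repair such cells.

*Proof of Theorem 4.2:* See Appendix F. ■

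**Corollary 4.5:** Consider (2), either with $\gamma=1$ or with $\gamma$ part of the input. It has a randomized polynomial time $\kappa N^{-2}$-approximation algorithm. Unless NP = RP, it has no randomized polynomial time $N^{-2+\varepsilon}$-approximation algorithm for any $\varepsilon>0$.

## V. Performance Analysis

We compare Algorithm 1 analytically with the robust algorithms of [1].

For $\gamma=1$, Proposition 4.1 shows that $\boldsymbol C=\boldsymbol I$ solves the relaxation for every covariance. With this solution, Algorithm 2 of [1] draws independent uniform phases and coincides with Algorithm 1. Theorem 4.2 thus supplies its missing approximation bound when $K\ge CN^4$, and Theorem 3.1 shows that the exponent is optimal unless NP = RP. This resembles Håstad's theorem [15] that random assignments are optimal for certain satisfiability problems, although our reduction needs no probabilistically checkable proofs.

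For $\gamma>1$, the amplitudes prescribed by the relaxation have to be changed.

**Proposition 5.1:** If $\gamma>1$ and $N\ge2\gamma$, Algorithms 2 and 4 of [1] have no positive approximation bound, whatever the number of randomizations and the optimal SDP solution used.

*Proof:* Let $\boldsymbol Q=(\boldsymbol e_0+\boldsymbol e_1)(\boldsymbol e_0+\boldsymbol e_1)^T+\beta\boldsymbol I$, so that $U=2\gamma+\beta N$. Averaging over $\nu$ shows that every optimal $\boldsymbol C$ has $C_{00}=C_{11}=\gamma$. Both algorithms return codes with $|c_k|^2=C_{kk}$. The first two pulses therefore cancel at some Doppler frequency, and $S=\beta N$.

The positive code with $c_0^2=\gamma$ and $c_k^2=(N-\gamma)/(N-1)$ for $k\ge1$ is feasible for (2) and (3). It has $S\ge(\sqrt\gamma-1)^2$. Now let $\beta\to0$. ■

For $\gamma=1$, the same matrix has $v_\infty=\beta N$ and $U=2+\beta N$. Hence $v_\infty$ cannot be replaced by $U$ in part 1 of Theorem 4.2.

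## VI. Conclusions

For unimodular codes with continuous phases, the best polynomial time guarantee falls from $\pi/4$ to $N^{-2+o(1)}$ when the Doppler frequency is unknown, assuming NP ≠ RP. The guarantee $\Omega(N^{-2})$ extends to every PAR bound. The hardness extends to every fixed phase quantization and to $\gamma\le1+N^{-1-\varepsilon}$.

These are worst case statements, and the covariances (6) are not stationary. We have not determined the optimal exponent for Toeplitz covariances or for a fixed $\gamma>1$. We have also not proved a matching algorithm for a fixed finite alphabet.

## Appendix

### A. Proof of Proposition 3.2

We first construct a matrix $\boldsymbol H$ with at most $n$ rows and $n$ columns, no zero column, nonzero entries in $[1,2]$, and row sums at most $4$. We may take $n$ larger than any constant depending on $M$. Put $\eta=1/(2n^3)$. The construction will have two properties:

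- for a yes instance, $\boldsymbol H\boldsymbol x=\boldsymbol0$ has a solution with entries in $\mu_M$;
- if $\|\boldsymbol H\boldsymbol x\|_\infty\le\eta$ for some unimodular $\boldsymbol x$, the instance is a yes instance.

*Even $M$.* It is NP-complete to decide whether Boolean variables can be assigned so that each of some given triples contains exactly one true variable [16, problem LO4]. Introduce one extra unknown $x_0$. For each triple $\{a,b,c\}$, impose

$$x_0+x_a+x_b+x_c=0.$$

A satisfying assignment gives a solution with $x_0=1$, true $=1$, and false $=-1$.

Conversely, let four unimodular numbers have sum $s$, with $|s|\le\eta$. Expansion gives

$$(x_0+x_a)(x_0+x_b)(x_0+x_c)=x_0^2s+x_0x_ax_bx_c\,s^*.$$

So one factor has modulus at most $(2\eta)^{1/3}=1/n$. The sum of the complementary pair then has modulus at most $1/n+\eta<2/n$.

The lines joining the origin to the unknowns leave a free sector of angle at least $\pi/n$. After a common rotation, therefore, $|\Re x_k|\ge\sin(\pi/(2n))\ge1/n$ for all $k$. Within each of the two pairs, the real parts must have opposite signs. Declare $k$ true when $\Re x_k$ has the sign of $\Re x_0$. Every triple then has exactly one true variable.

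*Odd $M$.* It is NP-complete to decide whether a graph has a homomorphism to the cycle of odd length $M\ge3$ [17]. Discard isolated vertices. For each edge $ab$, introduce an unknown $x_{ab}$ and impose

$$x_a+x_b+2\cos(\pi/M)\,x_{ab}=0.$$

Let $\omega=e(1/M)$. A homomorphism gives values in $\mu_M$ with $x_b=\omega^{\pm1}x_a$ on every edge. Then $x_{ab}=\omega^{\pm(M+1)/2}x_a$ solves the equation.

Conversely, a residual at most $\eta$ forces the angle between $x_a$ and $x_b$ to be $2\pi/M+O_M(\eta)$. Rotate each connected component so that one of its vertices has value $1$. Every $x_a$ is then within $O_M(n\eta)$ of $\mu_M$. For large $n$, rounding to the nearest root gives a homomorphism.

*The graph.* Take left vertices $k$ and $i'$, and right vertices $i$ and $k'$, where $i$ runs over the rows of $\boldsymbol H$ and $k$ over its columns. Whenever $H_{ik}\ne0$, include the edges $(k,i)$ and $(i',k')$, each with weight $H_{ik}$. Also include the edges $(k,k')$, with weights $-\sum_iH_{ik}$.

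If $\boldsymbol H\boldsymbol x=\boldsymbol0$, assign $x_k$ to all edges meeting $k$ or $k'$. Then every $\Phi_u$ vanishes.

Conversely, suppose that all $|\Phi_u(\boldsymbol z)|\le\beta=100\delta$, and put $x_k=z_{(k,k')}$. Then

$$\sum_iH_{ik}|z_{(k,i)}-x_k|^2=-2\Re(x_k^*\Phi_k)\le2\beta.$$

Thus $|z_{(k,i)}-x_k|\le\sqrt{2\beta}$ on each edge $(k,i)$. The bounds at the right vertices $i$ now give

$$\|\boldsymbol H\boldsymbol x\|_\infty\le\beta+4\sqrt{2\beta}\le7\sqrt\beta<\eta.$$

Hence no instances lead to case (N). ■

### B. Proof of Proposition 3.3

For unimodular $\boldsymbol c$ with $c_0=1$, write $\Re B_{\boldsymbol c}(x/L)=f(x)+\Re A(x)$, where

$$f(x)=\hat g(0)+2\Re\sum_{s=1}^{(m-1)/2}\hat g(s)c_{2s}e(sx/m),\qquad A(x)=\sum_\alpha h_\alpha c_{k_\alpha}e(k_\alpha x/L).$$

The function $f$ has period $m$ and the same Fourier moduli as $g$, whereas $A(x+m)=-A(x)$.

For an integer $x_0$, put $z_\alpha=c_{k_\alpha}e(k_\alpha x_0/L)$. Identifying vertices with their labels, we have for all integers $l$

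$$A(x_0+2ql)=\sum_{u\text{ left}}\Phi_u(\boldsymbol z)e(ul/p),\qquad A(x_0+2pl)=\sum_{u\text{ right}}\Phi_u(\boldsymbol z)e(ul/q).\tag{12}$$

*Case (Y).* Let the $c_{k_\alpha}$ be the balancing phasors, and let all other entries be $1$. Then $f=g$. By (12) with $x_0=0$, and by $A(x+m)=-A(x)$, the function $A$ vanishes at all multiples of $p$ or $q$. Elsewhere, $g=D+\delta$ and $|A|\le D$. Therefore $f+\Re A\ge\delta$ everywhere.

*Case (N).* Suppose that $f+\Re A\ge-\delta$ everywhere. Using this at $x$ and at $x+m$ gives

$$|\Re A(x)|\le F(x),\qquad\text{where }F=f+\delta.$$

In particular, $F\ge0$. The functions $F$ and $G=g+\delta$ have the same sum and the same Fourier moduli. They therefore have the same periodic autocorrelation $R$.

Since $\sum G\le2\Lambda$ and $R(0)\ge\Lambda^2$, a maximum point $x_0$ of $F$ satisfies $F(x_0)\ge R(0)/\sum F\ge\Lambda/2$. For $x\in T=-T$, computing $R$ from $G$ gives

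$$F(x_0)F(x_0+x)\le R(x)\le2\cdot2\Lambda\cdot2\delta+m(D+2)^2=\tfrac{17}2\Lambda\delta.$$

Thus $F(x_0+x)\le17\delta$ for all $x\in T$.

It follows that $\varphi(l)=\Re A(x_0+2ql)$ satisfies $|\varphi(l)|\le17\delta$ for $1\le l<p$. By (12), its sum over $\mathbb Z_p$ is zero, so $\sum_l|\varphi(l)|\le34\delta p$. No two labels sum to a multiple of $p$. Hence, for every left vertex $u$,

$$|\Phi_u(\boldsymbol z)|=\Big|\frac2p\sum_l\varphi(l)e(-ul/p)\Big|\le68\delta.$$

The same argument applies to the right vertices. This contradicts (N). ■

### C. Proof of Theorem 3.1

The instance (6) is computable in polynomial time. Every feasible code satisfies

$$S(\boldsymbol c)=N^{-2}+\min_\nu\big|\tilde P(\nu)+Wc_{N-1}e((N-1)\nu)\big|^2,\qquad\tilde P(\nu)=\sum_{k\le L}\tilde a_kc_ke(k\nu).$$

For a unimodular code with $c_0=c_L=1$, the unrounded version of $\tilde P$ is

$$P(\nu)=W(2-e(L\nu))+B_{\boldsymbol c}(\nu).$$

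*Case (Y).* Extend the code of Proposition 3.3 by ones. Then

$$\Re P(\nu)-W=W(1-\cos2\pi L\nu)+\Re B_{\boldsymbol c}(\nu).$$

Let $\ell$ be the distance from $L\nu$ to $\mathbb Z$. If $\ell\le\delta/(4\pi D_1)$, the bound $|B_{\boldsymbol c}'|\le2\pi LD_1$ gives $\Re B_{\boldsymbol c}(\nu)\ge\delta/2$. Otherwise, the first term is at least $8W\ell^2\ge2D_1$, while $|B_{\boldsymbol c}|\le D_1$.

In both cases $|P|\ge W+\delta/2$. So $|\tilde P|\ge W+2\delta/5$, and $S(\boldsymbol c)\ge\theta$. This code is feasible for (3) with every $\gamma$.

*Case (N).* Let $\boldsymbol c$ be feasible for (2) with $\gamma\le1+N^{-1-\varepsilon}$. Since $N-(N-1)\gamma\le|c_k|^2\le\gamma$, we have $\big||c_k|-1\big|\le N^{-\varepsilon}$. By (4), we may assume that $c_0,c_L>0$. Form $P$ and $B$ from the phases $c_k/|c_k|$.

At the point $x/L$ supplied by Proposition 3.3,

$$|P|^2=|W+B|^2\le W^2-2W\delta+D_1^2\le(W-\delta/2)^2.$$

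At $\nu=1/(2L)$, on the other hand, $|P|\ge3W-D_1\ge2W$.

The functions $|\tilde P|-W|c_{N-1}|$ and $|P|-W$ differ by at most $\delta/10+5WN^{-\varepsilon}<\delta/2$. By continuity, $|\tilde P(\nu_1)|=W|c_{N-1}|$ for some $\nu_1$. Consequently, there is $\nu_2$ with $|\nu_2-\nu_1|\le1/(2(N-1))\le1/N$ and

$$Wc_{N-1}e((N-1)\nu_2)=-\tilde P(\nu_1).$$

Since $|\tilde P'|\le16\pi LW$, we obtain from (5)

$$S(\boldsymbol c)\le N^{-2}+|\tilde P(\nu_2)-\tilde P(\nu_1)|^2<(52LW/N)^2\le N^{-2+\varepsilon}\theta.$$

*Consequences for algorithms.* Apply the reduction with $\varepsilon/2$ in place of $\varepsilon$, and note that $v_M\le v_\infty$. In case (Y), a deterministic $N^{-2+\varepsilon}$-approximation algorithm finds a code of value at least $N^{-2+\varepsilon}\theta$. A randomized one reaches half this value with probability at least $N^{-2}/2$, because no code exceeds the optimum. It can be repeated $O(N^2)$ times.

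In case (N), every code has value below $N^{-2+\varepsilon/2}\theta$. Evaluating $S$ thus decides the instance, with one-sided error in the randomized case. ■

### D. Proof of Lemma 4.3

*Scalar case of (8) and (9).* Let $Z$ be the sum of $x$ and all terms other than $\zeta_1y_1$. The event in question requires $|Z|$ to lie in the interval $I=[|y_1|-r,|y_1|+r]$. Given $Z$, its probability is at most $r/|y_1|$. It remains to bound $\Pr\{|Z|\in I\}$.

Write $\phi_i=\arg(\zeta_iy_i)$ and $\psi=\arg Z$. Almost surely $Z\neq0$, and

$$\big|\partial|Z|/\partial\phi_i\big|=|y_i|\,|\sin(\phi_i-\psi)|.$$

As a function of a single phase, $|Z|$ is monotone on each of two complementary arcs. Hence

$$\int_0^{2\pi}\big|\partial|Z|/\partial\phi_i\big|\,\mathbf1\{|Z|\in I\}\,d\phi_i\le4r.\tag{13}$$

For (8), split according to the index $i\in\{2,\dots,5\}$ that maximizes $|\sin(\phi_i-\psi)|$. Suppose it is $i=2$. The inequality $|\sin(a-b)|\le|\sin a|+|\sin b|$ shows that the maximum is at least $\Theta/2$, where

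$$\Theta=\max\{|\sin(\phi_3-\phi_4)|,|\sin(\phi_3-\phi_5)|\}.$$

The variable $\Theta$ does not depend on $\phi_2$. Also $\Pr\{\Theta\le s\}\le s^2$, so $E[1/\Theta]\le2$. By (13), this case contributes at most $Cr/|y_2|$. The other three cases are the same.

For (9), put $V=x+\zeta_3y_3$ and $\lambda=\min\{|y_2|,|V|\}$. Then

$$\big|\partial|Z|/\partial\phi_2\big|=\frac{|y_2||V|}{|Z|}|\sin(\phi_2-\arg V)|\ge\frac\lambda2|\sin(\phi_2-\arg V)|.$$

Treat separately the event that this sine has modulus at most $\sqrt{r/\lambda}$, and use (13) on its complement. This gives $\Pr\{|Z|\in I\mid V\}\le C\sqrt{r/\lambda}$. Finally, $\Pr\{|V|\le s\}\le s/|y_3|$ implies $E|V|^{-1/2}\le C|y_3|^{-1/2}$.

*Vector case.* Let $\boldsymbol g$ be an independent standard complex Gaussian vector. For fixed $\boldsymbol y\ne\boldsymbol0$, the variable $|\boldsymbol g^H\boldsymbol y|^2/\|\boldsymbol y\|^2$ is exponential with mean one.

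Fix phases for which the vector in (8) or (9) has norm at most $r$. With probability at least $1-\exp(-4)-5/16>1/2$, its inner product with $\boldsymbol g$ has modulus at most $2r$, and $|\boldsymbol g^H\boldsymbol y_i|\ge\|\boldsymbol y_i\|/4$ for all the indices involved. Fubini's theorem and the scalar bounds give (8) and (9).

*Proof of (10).* Project onto $\boldsymbol y_1$. The planar density of $\chi\zeta_1$ is at most $1/(\pi\Delta)$.

*Proof of (11).* The Bessel function satisfies $|J_0(s)|\le(1+\kappa s^2)^{-1/4}$. Indeed, $J_0(s)=1-s^2/4+O(s^4)$ near zero, $|J_0(s)|<1$ for $s\ne0$, and $J_0(s)=O(|s|^{-1/2})$ at infinity. With $\boldsymbol Y=\sum\zeta_i\boldsymbol y_i$, we get

$$E\exp(-\|\boldsymbol Y\|^2/r^2)=E\prod_iJ_0(2|\boldsymbol g^H\boldsymbol y_i|/r)\le Cr^{1/2}E\Big(\sum_i|\boldsymbol g^H\boldsymbol y_i|^2\Big)^{-1/4}.$$

The equality follows by averaging $\exp(2j\Re(\boldsymbol g^H\boldsymbol Y)/r)$ in the two possible orders. The last sum equals $\sum\|\boldsymbol y_i\|^2$ times a convex combination of exponential variables of mean one. Jensen's inequality for $s\mapsto s^{-1/4}$, followed by Markov's inequality, gives (11). ■

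### E. Proof of Lemma 4.4

Assume $\tau>0$. Form sixteen blocks of indices: the five singletons $1,\dots,5$, and eleven blocks to which the remaining indices are dealt cyclically. Let $\boldsymbol Y_b$ and $\boldsymbol V_b$ be the block sums. Let $R_1$ and $R_5$ be the largest and the fifth largest of the norms $\|\boldsymbol Y_b\|$. We claim that

$$E R_5^{-3}\le C\tau^{-3},\qquad E R_1^{-3}\le C\sigma^{-3}.\tag{14}$$

If $\|\boldsymbol y_5\|^2\ge\tau^2/24$, the first bound follows from $R_5\ge\|\boldsymbol y_5\|$. Otherwise, by monotonicity of the norms, each cyclic block has energy at least

$$\frac1{11}\sum_{i>16}\|\boldsymbol y_i\|^2\ge\frac{\tau^2-12\|\boldsymbol y_5\|^2}{11}\ge\frac{\tau^2}{22}.$$

If $R_5\le s\tau$, at least seven of these eleven independent block sums have norm at most $s\tau$. By (11), this has probability at most $Cs^{7/2}$, which proves the first bound. The second follows from $R_1\ge\max\{\|\boldsymbol y_1\|,R_5\}$ and $\sigma^2\le4\|\boldsymbol y_1\|^2+\tau^2$.

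Put $\Gamma=\sigma+\sum_b(\|\boldsymbol Y_b\|+\|\boldsymbol V_b\|)$. The Khintchine–Kahane inequality bounds the $L^9$ norm of each block sum by a constant times its $L^2$ norm. So $E\Gamma^9\le C\sigma^9$. Also $\sigma+\|\boldsymbol V\|\le\Gamma$, and the event $\|\boldsymbol x+\boldsymbol Y\|\le r$ implies $1+\|\boldsymbol x\|/\sigma\le2\Gamma/\sigma$.

Multiply each pair $(\boldsymbol Y_b,\boldsymbol V_b)$ by a new independent uniform phase. This preserves the joint distribution and leaves $\Gamma,R_1,R_5$ unchanged. Apply (8) to the new phases of the five largest blocks, conditionally on everything else. The expectation in the lemma is then at most

$$C\Big(1+\frac{\|\boldsymbol x\|}\sigma\Big)^{-2}\frac{r^2}{\sigma^2}\,E\frac{\Gamma^3}{R_1R_5}.$$

By Hölder's inequality and (14), the last expectation is at most $C\sigma^2/\tau$. ■

### F. Proof of Theorem 4.2

Put $\boldsymbol y_i=\sqrt{w_i}\,\boldsymbol Q^{1/2}\boldsymbol e_{k_i}$ and $n_i=\|\boldsymbol y_i\|$. These norms are nonincreasing. Terms with $i>N$ are understood to be zero. Define $\sigma$ and $\tau$ as in Lemma 4.4, and let

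$$\boldsymbol P(\nu)=\chi\zeta_1\boldsymbol y_1e(k_1\nu)+\sum_{i\ge2}\zeta_i\boldsymbol y_ie(k_i\nu),\qquad X=\min_\nu\|\boldsymbol P(\nu)\|,\qquad t=\sqrt{v_\infty}.$$

Since $\|\boldsymbol d\|^2\le N$ and $w_i\ge w_i^0/2$, the code of one draw satisfies

$$X^2\le S(\boldsymbol c)\le t^2\le U\le2\sigma^2.\tag{15}$$

**Step 1: three bounds for one draw.** If $X\le r$, then $\|\boldsymbol P\|$ either stays below $2r$ or travels from $r$ to $2r$. Therefore

$$\mathbf1\{X\le r\}\le\int_0^1\Big(1+\frac{\|\boldsymbol P'(\nu)\|}r\Big)\mathbf1\{\|\boldsymbol P(\nu)\|\le2r\}\,d\nu.\tag{16}$$

Let $r\le\sigma/4$. Condition on $\chi$, and apply Lemma 4.4 at each $\nu$ with $\boldsymbol V=\boldsymbol P'(\nu)/(2\pi N)$. Attenuating the first vector and reordering changes $\sigma$ and $\tau$ by factors in $[11/12,1]$. Hence

$$\Pr\{X\le r\}\le CNr/\tau.\tag{17}$$

Alternatively, bound $\|\boldsymbol P'\|$ by $6\pi Nn_1$ plus the norm of the derivative of the terms with $i\ge4$. This bound is independent of $\chi,\zeta_1,\zeta_2,\zeta_3$, and has mean at most $CN\sigma$. If $\sigma\le3n_1$, then (10) and (9) give, respectively,

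$$\Pr\{X\le r\}\le\frac{CNr}{\Delta n_1},\qquad\Pr\{X\le r\}\le CN\sqrt{\frac r{n_3}}.\tag{18}$$

**Step 2: the cases in which one draw suffices.** If $\tau\le\sigma/2$, then $\sigma^2\le4n_1^2+\tau^2$ implies $\sigma\le3n_1$.

When $\gamma\ge1+1/N$, we have $\Delta=1/12$. Take $r=\kappa\sigma/N$. Use (17) if $\tau>\sigma/2$, and the first bound in (18) otherwise. This gives $\Pr\{X>r\}\ge1/2$, and (15) proves part 2 of the theorem.

From now on let $\gamma<1+1/N$, so that $N(\gamma-1)=12\Delta$. Put $\eta=1/2000$.

If $\tau\ge\eta t$, then (17) gives $X>\kappa t/N$ with probability at least $1/2$. Otherwise $\tau\le\sigma/2$, so (18) applies. It gives the same conclusion when $\Delta n_1\ge\eta t$. We are left with the case

$$\tau<\eta t,\qquad\Delta n_1<\eta t.\tag{19}$$

Here the second bound in (18) shows that $X\ge\kappa n_3/N^2$ with positive probability. By (15),

$$t\ge\kappa n_3/N^2.\tag{20}$$

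**Step 3: the four largest terms.** Let $\boldsymbol c^\star$ be an optimal code. Write $c^\star_{k_i}/\sqrt{w_i}=\lambda_i\xi_i$, with $\lambda_i\ge0$ and $|\xi_i|=1$. Then

$$\boldsymbol P^\star(\nu)=\sum_i\lambda_i\xi_i\boldsymbol y_ie(k_i\nu)$$

has norm at least $t$ for every $\nu$. Both $(|c^\star_{k_i}|^2)_i$ and $(w_i)_i$ are feasible power profiles, so their entries lie within $12\Delta$ of $1$. Since $w_i\ge1/2$, we get $|\lambda_i-1|\le48\Delta$ and $\lambda_i\le2$.

Apply (4) to the random code, with parameters depending only on $\zeta_1$ and $\zeta_2$, so that these two phases become $\xi_1$ and $\xi_2$. This does not change $X$, and the other phases remain independent and uniform. By (20), the event

$$\mathcal G=\{n_i|\zeta_i-\xi_i|\le\eta t\ \text{ for }i=3,4\}$$

has probability at least $\kappa N^{-4}$.

Let $\boldsymbol A$ and $\boldsymbol A^\star$ be the sums of the first four terms of $\boldsymbol P$ and $\boldsymbol P^\star$. On $\mathcal G$, (19) gives, for all $\nu$,

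$$\|\boldsymbol A-\boldsymbol A^\star\|\le2\eta t+(4\cdot48+1)\Delta n_1\le t/10.\tag{21}$$

**Step 4: splitting the remaining terms.** Put $\rho_l^2=\sum_{i\ge l}n_i^2$. Let $l\ge5$ be the first index with $n_l^2\le\rho_l^2/8$, and write $\rho=\rho_l$. Such an index exists, because the terms are eventually zero.

For $5\le i<l$, we have $\rho_{i+1}^2\le\frac78\rho_i^2$. Hence $\sum_{5\le i<l}n_i\le16\tau$. Decompose

$$\boldsymbol P=\boldsymbol A+\boldsymbol D+\boldsymbol B,\qquad\boldsymbol P^\star=\boldsymbol A^\star+\boldsymbol D^\star+\boldsymbol B^\star,$$

where the middle parts contain the terms with $5\le i<l$, and the last parts those with $i\ge l$. By (19), for all $\nu$,

$$\|\boldsymbol D\|\le t/10,\qquad\|\boldsymbol D^\star\|\le t/10,\qquad\|\boldsymbol D'\|\le Nt.\tag{22}$$

Fix any realization of $\boldsymbol A$ and $\boldsymbol D$ for which $\mathcal G$ holds. We show that $X>\kappa t/N$ with conditional probability at least $1/2$.

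If $\rho\le t/(10\sqrt N)$, then $\|\boldsymbol B\|+\|\boldsymbol B^\star\|\le3\rho\sqrt N\le3t/10$. Together with (21) and (22), this gives $X\ge2t/5$.

Otherwise, let $r\le t/(20N)$, so that $2r\le\rho\le t$. The first four terms of $\boldsymbol B$ carry at most half of its energy $\rho^2$. Apply Lemma 4.4 to $\boldsymbol B(\nu)$, with $\boldsymbol x=\boldsymbol A(\nu)+\boldsymbol D(\nu)$. Then (16) and (22) give

$$\Pr\{X\le r\mid\boldsymbol A,\boldsymbol D\}\le\frac{Cr}{\rho^2}\int_0^1(\|\boldsymbol A'\|+Nt)\,\Psi\,d\nu,\qquad\Psi=\Big(1+\frac{\|\boldsymbol A+\boldsymbol D\|}\rho\Big)^{-2}.\tag{23}$$

**Step 5: using the optimal code.** For every $\nu$, we claim that

$$\Psi\le C\,\frac{\rho^2+\|\boldsymbol B^\star\|^2}{(t+\|\boldsymbol A\|)^2}.\tag{24}$$

If $\|\boldsymbol A\|\ge t/2$, this follows from $\|\boldsymbol A+\boldsymbol D\|\ge\frac45\|\boldsymbol A\|$. If $\|\boldsymbol A\|<t/2$, then $\|\boldsymbol P^\star\|\ge t$, (21), and (22) force $\|\boldsymbol B^\star\|\ge3t/10$. In that case (24) follows from $\Psi\le1$.

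Partition $[0,1]$ into $N$ cells $I$ of length $1/N$. We next show that, on each cell,

$$\int_I\frac{\|\boldsymbol A'\|+Nt}{(t+\|\boldsymbol A\|)^2}\,d\nu\le\frac Ct.\tag{25}$$

The term $Nt$ contributes at most $1/t$. The curve $\boldsymbol A$ lies in a real subspace of dimension at most eight. Let $x(\nu)$ be one of its orthonormal real coordinates. Then $f=x'$ satisfies

$$\prod_{i=1}^4\Big(\frac{d^2}{d\nu^2}+4\pi^2k_i^2\Big)f=0,$$

where $k_i=0$ for missing terms.

We bound the number of zeros of $f$ by the classical argument of de la Vallée Poussin. Suppose that $f$ has eight zeros in an interval of length $\ell$. By Rolle's theorem, $\sup|f^{(s)}|\le\ell^{8-s}\sup|f^{(8)}|$ on that interval, for $0\le s<8$. The differential equation then gives

$$\sup|f^{(8)}|\le C\sum_{s<8}(N\ell)^{8-s}\sup|f^{(8)}|.$$

For $\ell\le\kappa/N$, this forces $f\equiv0$. So $x$ has at most $C$ monotone pieces on $I$, and $\int_I|x'|(t+|x|)^{-2}d\nu\le C/t$. Summing over the coordinates proves (25).

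Finally, as in Gallagher's proof of the large sieve [18], apply the inequality $\sup_I\varphi\le N\int_I\varphi+\int_I|\varphi'|$ to $\varphi=\|\boldsymbol B^\star\|^2$. The Cauchy–Schwarz inequality, Parseval's identity, and $\lambda_i\le2$ give

$$\sum_I\sup_I\|\boldsymbol B^\star\|^2\le CN\rho^2.\tag{26}$$

By (24)–(26), the integral in (23) is at most $CN\rho^2/t$. Hence

$$\Pr\{X\le r\mid\boldsymbol A,\boldsymbol D\}\le CNr/t,$$

which is at most $1/2$ for $r=\kappa t/N$.

In every case, therefore, one draw has $S(\boldsymbol c)\ge\kappa N^{-2}v_\infty$ with probability at least $\kappa N^{-4}$. Taking $K\ge CN^4$ independent draws proves part 1. ■
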